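# The Complexity of Distance Distributions and Constrained Cuts in the Binary Hamming Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems in the binary Hamming scheme whose input is one integer for each distance, written in binary. We show that it is NEXP-complete to decide whether such a list is the distance distribution of a binary code, linear or not. The same holds for deciding whether some code violates a given linear inequality, and for the weighted maximum cut problem with a prescribed cardinality. Without the cardinality constraint, the last problem is known to be solved by a small linear program.

**Key words:** association scheme, distance distribution, maximum cut problem, computational complexity

## 1 Introduction

Linear programming over an association scheme is one of the main tools of coding theory. We consider the Hamming scheme, whose matrices $A_0,\dots,A_n$ are indexed by $\{0,1\}^n$, with $(A_i)_{xy}=1$ when $x$ and $y$ are at distance $i$. A *code* is any set $C\subseteq\{0,1\}^n$. Its *distance distribution* is the list of numbers

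$$N_i(C):=\mathbf 1_C^TA_i\mathbf 1_C,\qquad i=0,\dots,n,$$

which count the ordered pairs of codewords at distance $i$. In particular $N_0(C)=|C|$. We study three decision problems.

**(DIST)** Given integers $N_0,\dots,N_n$, is there a code with $N_i(C)=N_i$ for all $i$?

**(INEQ)** Given integers $f_0,\dots,f_n$, is there a code with $\sum_i f_iN_i(C)<0$?

**(CUT)** Given nonnegative integers $w_1,\dots,w_n,K,t$, does the graph with weight matrix $\sum_i w_iA_i$ have a cut of weight at least $t$ with $K$ vertices on one side?

All numbers are written in binary. The three problems belong to NEXP (nondeterministic exponential time), since one can guess a subset of $\{0,1\}^n$ and count.

Delsarte [6] found $n+1$ linear inequalities that hold for every distance distribution. They have since been strengthened by further linear inequalities [3] and by semidefinite constraints [16]. Cohn and Zhao [5] use linear programming to minimize a linear function of the distribution over codes of a given size, which is the optimization form of (CUT).

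Goemans and Rendl [9] showed that any semidefinite program with data in an association scheme reduces to a linear program, and applied this to maximum cuts. Following Alon and Sudakov [1], they note that in the Hamming scheme the relaxation is exact. They also observe that a cardinality constraint fits the same framework, and they raise the question of the complexity of the integer problem over a scheme.

In all of this work, symmetry replaces a relaxation of order $2^n$ by one of size polynomial in $n$. One would like to know whether the exact problems simplify as well. For instance, can Delsarte's inequalities be completed to a usable description of the distance distributions?

The hardness results that we know of do not address this. In [2, 18] a linear code is part of the input. In [4, 8] the input is a Cayley graph, and the instance is written into its generating set. Gottesman and Irani [10] prove NEXP-completeness for translation invariant tiling problems, where the directions and the tiles have names. In our problems nothing has a name, because the input is invariant under all translations and all permutations of the coordinates.

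We prove the following two results.

- Linear equations on the distance distribution can force a code to split into parts that are constant on blocks of coordinates, up to translation. The blocks have prescribed distinct sizes, and these sizes serve as names (Section 3).
- (DIST), (INEQ) and (CUT) are NEXP-complete under polynomial time many-one reductions (Sections 4 to 6). In particular, with no complexity assumption, none of them belongs to NP or to coNP.

Several ingredients are borrowed. Weights with distinct sums are used as names in [4]. Counting common neighbors to recognize a cube goes back to Mulder [12], and power moments of the distribution to Pless [14]. The randomization in Section 5 is adapted from zero-knowledge proofs [11, 7]. The polynomials in our reductions have very large degree, and we have not tried to lower it.

**Notation:** Binary words are identified with sets of coordinates, so $x+y$ is the symmetric difference and $|x+y|$ is the distance. We put $N_i(C)=0$ when $i$ exceeds the length of $C$. For a set $S$ of vertices of a graph, the cut $\delta(S)$ is the set of edges with exactly one end in $S$.

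## 2 Linear Tests in the Hamming Scheme

The vectors $((-1)^{|u\cap x|})_x$, for $u\in\{0,1\}^n$, form a common eigenbasis of the $A_i$, and their eigenvalues depend only on $|u|$. Since these are $\pm1$ vectors, one of them attains the eigenvalue bound for the maximum cut. The unconstrained problem is therefore solved by comparing $n+1$ numbers. In general, the cut defined by $C$ has weight

$$\sum_{i\ge1}w_i\left(\binom ni|C|-N_i(C)\right).\tag{1}$$

We will impose conditions on a code one after another. A *test* is a sequence $\varphi_1,\dots,\varphi_p$ of linear forms in finitely many of the $N_i$, with integer coefficients, such that for every code $C$ of every length and every $j$,

$$\varphi_1(C)=\dots=\varphi_{j-1}(C)=0\quad\text{implies}\quad\varphi_j(C)\ge0 .$$

A code *passes* the test if all the forms vanish on it.

For a fixed length $n$, a test can be merged into one form. Let $B$ be $4^n$ times the largest absolute value of a coefficient, so that $|\varphi_j(C)|\le B$. Put $\Phi:=\sum_j(B+1)^{p-j}\varphi_j$. If $\varphi_j$ is the first form that does not vanish on $C$, its term is at least $(B+1)^{p-j}$. The later terms add up to at least $1-(B+1)^{p-j}$. This gives the following.

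**Lemma 1** *From a test and a length $n$ given in unary, one can compute in polynomial time an integer form $\Phi$ that is zero on the codes of length $n$ that pass the test, and at least $1$ on all other codes of length $n$.*

## 3 Forcing a Block Structure

In this section we construct a test that forces a code to be a union of translates of one linear code, separately in each of several distant parts. The linear code is the cut space of a graph, with each edge repeated a suitable number of times.

### The graph

Let $\Gamma$ be the incidence graph between the 437 points $(x,y)\in\mathbb F_{23}^2$ with $x\in\{1,\dots,19\}$ and the 529 lines $y=ax+b$. It is bipartite and has no cycle of length four. The lines have degree 19 and the points have degree 23. Fix a matching of 51 edges in $\Gamma$.

Given $q$, let $H$ consist of disjoint copies $\Gamma_1,\dots,\Gamma_q$ of $\Gamma$, with the matchings $Z_1,\dots,Z_q$. It has $k:=966q$ vertices. We write $r(a)$ for the degree of the vertex $a$, and $r(S):=\sum_{a\in S}r(a)$. For $s\in\mathbb F_2^q$ let $Z(s):=\bigcup_{j\in s}Z_j$. We need three properties of $H$.

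**H1.** A nonempty cut with at most 50 edges equals $\delta(S)$ for a unique set $S$ of one or two vertices.

**H2.** If $Y$ is a cut and $s\ne0$, then $|Y+Z(s)|>50$.

**H3.** The incidence vectors of the cuts $\delta(\{a,b\})$, where $ab$ runs over the edges, are linearly independent over the rationals.

To check them, let $R$ be the point-line incidence matrix. Then $RR^T$ is $23I$ plus the adjacency matrix of a complete 19-partite graph with parts of size 23. Its eigenvalues are 437 (once), 23 and 0. So the second largest adjacency eigenvalue of $\Gamma$ is $\sqrt{23}$, and the second smallest Laplacian eigenvalue is at least $19-\sqrt{23}>14$. In $\Gamma$ we therefore have

$$|\delta(S)|\ge14\,|S|\,(1-|S|/966).\tag{2}$$

Every cut of $\Gamma$ is $\delta(S)$ for some $S$ with $|S|\le483$. For $|S|=1,2,3$ it has at least 19, 38 and 53 edges respectively. For $4\le|S|\le483$ it has more than 50 edges by (2). Adding over the copies gives H1.

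A matching meets $\delta(S)$ in at most $|S|$ edges, while (2) gives $|\delta(S)|\ge7|S|$. Hence $|\delta(S)+Z_j|\ge51$ for every cut of $\Gamma_j$, which is H2.

The vectors in H3 are the rows of $Q^TQ-2I$, where $Q$ is the vertex-edge incidence matrix of $H$. As $H$ is bipartite, $QQ^T$ is similar to the Laplacian, whose eigenvalues are 0 or larger than 14. So 2 is not an eigenvalue of $Q^TQ$, and H3 follows.

### The weights

Put $\varepsilon:=10^{-4}$ and $\Lambda:=10^8(2|E(H)|+1)^{2000}$. We choose an integer $c_e$ for each edge of $H$ such that the following holds.

**W1.** Each $c_e$ is odd, and $\Lambda\le c_e\le(1+\varepsilon)\Lambda$.

**W2.** If $\sum_e\gamma_ec_e=0$ for integers $\gamma_e$ with $\sum_e|\gamma_e|\le2000$, then all $\gamma_e$ are zero.

This can be done greedily in time polynomial in $q$. At each step W2 excludes at most $2000(2|E(H)|+1)^{2000}$ values, and W1 allows more than that.

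Write $c(Y):=\sum_{e\in Y}c_e$ and $\nu:=c(E(H))$. Note that $\nu$ is polynomial in $q$. For a set $S$ of one or two vertices let $d_S:=c(\delta(S))$, and write $d_a$ for $d_{\{a\}}$. These numbers are distinct by W2, and they are less than $50\Lambda$. They are odd for $|S|=1$ and even for $|S|=2$.

Now partition $\nu$ coordinates into blocks of sizes $c_e$, and identify each set of edges with the union of its blocks. For $P\subseteq\mathbb F_2^q$ we define the code

$$C(P):=\{\,Y+Z(p):\ Y\text{ a cut of }H,\ p\in P\,\}.$$

By H2 it has $2^{k-q}|P|$ words. These are the codes that our test is modelled on.

### The test

Let $C$ be a code of any length. We define eight forms. Each time we assume that the earlier ones vanish on $C$, show that the new one is nonnegative, and record what its vanishing means.

**Step 1.** Let $\varphi_1$ be the sum of the $N_i$ over all $i$ with $\nu<i\le2\nu$, and over all $i$ with $1\le i\le50\Lambda$ that are not of the form $d_S$. It is nonnegative, and it vanishes when none of these distances occurs.

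We say that two codewords at distance $d_S$ have the *label* $S$, and that they are *neighbors* if $|S|=1$. An *arc* is an ordered pair $(x,y)$ of neighbors, and its *support* is $x+y$. A *corner* is an ordered triple $(y,x,z)$ where $y$ and $z$ are distinct neighbors of $x$. In a corner, $|y+z|$ is even and less than $50\Lambda$, so the pair $y,z$ has a label of size two.

When we speak of an arc, $a$ denotes its label. When we speak of a corner, $a$, $b$ and $S$ denote the labels of $xy$, $xz$ and $yz$. The two supports of a corner satisfy

$$2\,|(x+y)\cap(x+z)|=d_a+d_b-d_S.\tag{3}$$

We do not yet know that $S=\{a,b\}$. This is the purpose of Steps 3 to 6.

**Step 2.** Two words $y,z$ with a label of size two have at most two common neighbors. Indeed, any five binary words satisfy

$$|y+z|+\sum_{1\le i<j\le3}|x_i+x_j|\ \le\ \sum_{i=1}^3\big(|y+x_i|+|z+x_i|\big),$$

as one checks in a single coordinate. For three common neighbors $x_i$, the left side would be at least $152\Lambda$ and the right side at most $138(1+\varepsilon)\Lambda$.

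Let $N'$ and $N''$ count the ordered pairs with labels of size one and two. The number of corners is $\sum_x\deg(x)(\deg(x)-1)$, where $\deg(x)$ counts the neighbors of $x$, and it is at most $2N''$. Hence

$$\varphi_2:=2N''-(2k-1)N'+k^2N_0=\big(2N''-\#\text{corners}\big)+\sum_{x\in C}(\deg(x)-k)^2\ \ge0 .$$

If it vanishes, every word has $k$ neighbors, and every pair with a label of size two has exactly two common neighbors. For any function $g$ of the labels we then have

$$\sum_{\text{corners}}g(a)=\sum_{\text{corners}}g(b)=(k-1)\sum_ag(a)N_{d_a},\qquad\sum_{\text{corners}}g(S)=2\sum_{|S|=2}g(S)N_{d_S}.$$

Thus these sums are linear forms in the $N_i$, as are sums over arcs. We will specify forms by such sums.

**Step 3.** Let $\varphi_3:=\sum_{\text{corners}}\big(r(a)+r(b)-r(S)\big)$. Both $r(a)+r(b)$ and $r(S)$ lie in $\{38,42,46\}$. If $r(S)=42$ then $d_S\ge40\Lambda$, and if $r(S)=46$ then $d_S\ge46\Lambda$. On the other hand, $d_S\le d_a+d_b\le(r(a)+r(b))(1+\varepsilon)\Lambda$. So every term is nonnegative. If $\varphi_3$ vanishes, then $r(S)=r(a)+r(b)$ in every corner.

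**Step 4.** Call a corner *narrow* if $S$ is an edge of $H$, and *wide* otherwise. In a narrow corner $r(S)=42$, so $r(a)\ne r(b)$. By (3) its supports share at least $(1-20\varepsilon)\Lambda$ coordinates. In a corner with $r(a)=r(b)$ they share at most $23\varepsilon\Lambda$.

Suppose that an arc $(x,y)$ extends to $r(a)+1$ narrow corners $(y,x,z)$. The labels of the arcs $(x,z)$ all have the same degree, so inclusion and exclusion gives

$$d_a\ \ge\ (r(a)+1)(1-20\varepsilon)\Lambda-\binom{24}{2}23\varepsilon\Lambda\ >\ r(a)(1+\varepsilon)\Lambda ,$$

which is false. Therefore

$$\varphi_4:=\sum_{\text{arcs}}r(a)-\#\text{narrow corners}\ \ge0 .$$

If it vanishes, every arc extends to exactly $r(a)$ narrow corners and $k-1-r(a)$ wide ones. Sums of $g(a)$, $g(b)$ or $g(S)$ over the narrow corners alone, or over the wide ones alone, are then linear forms too.

**Step 5.** Let $\varphi_5:=\sum_{\text{wide}}(d_a+d_b-d_S)$, which is nonnegative by (3). If it vanishes, the supports of every wide corner are disjoint and $d_a+d_b=d_S$. By W2, the cut $\delta(S)$ is then the disjoint union of $\delta(a)$ and $\delta(b)$. So $a$ and $b$ are distinct and nonadjacent, and $S=\{a,b\}$.

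Narrow corners also have $a\ne b$. Hence the $k$ arcs leaving a word $x$ carry each label exactly once. Let $E_a(x)$ be the support of the one with label $a$. Adjacent labels must form a narrow corner, and by the count in Step 4 there are no other narrow corners.

**Step 6.** Fix $x$ and $a$. The vertices $b$ adjacent to $a$ are pairwise nonadjacent, so the sets $E_a(x)\cap E_b(x)$ are disjoint. By (3),

$$\varphi_6:=2\sum_{\text{arcs}}d_a-\sum_{\text{narrow}}(d_a+d_b-d_S)\ \ge0,$$

and equality means that these sets partition $E_a(x)$, for all $x$ and $a$.

Assume equality, and let $S(a,b)$ be the third label of the narrow corner at $x$ with labels $a$ and $b$. Summing over the vertices $b$ adjacent to $a$, we get

$$\sum_b\big(d_a+d_b-d_{S(a,b)}\big)=2d_a=\sum_b2c_{ab}=\sum_b\big(d_a+d_b-d_{\{a,b\}}\big).$$

So $\sum_bd_{S(a,b)}=\sum_bd_{\{a,b\}}$. This relation involves at most $2\cdot23\cdot40\le2000$ weights. By W2 and H3, the edges $S(a,b)$ are the edges at $a$, in some order. Thus $S(a,b)$ contains $a$, and by symmetry it contains $b$.

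We now have $S=\{a,b\}$ in every corner. Moreover, the sets $E_a(x)\cap E_b(x)$, for $ab\in E(H)$, are disjoint *blocks* of sizes $c_{ab}$, and $E_a(x)$ is the union of the blocks of the edges at $a$.

Next we show that the supports do not change between neighbors. Let $y$ and $y'$ be the neighbors of $x$ with labels $a\ne b$, and let $z$ be their other common neighbor. The corner $(y,z,y')$ has $S=\{a,b\}$, and the arc with label $a$ at $y$ leads to $x$. So $yz$ has label $b$ and $y'z$ has label $a$.

Each coordinate lies in an even number of the four supports of this square. If two opposite supports differ, some coordinate $i$ lies in exactly two consecutive ones. After renaming the vertices of the square, we may assume that these meet at $x$. Then $ab$ is an edge of $H$.

At $y$, the coordinate $i$ lies in $E_a(y)$ and not in $E_b(y)$. Hence $i\in E_{b'}(y)$ for some $b'\ne b$ adjacent to $a$. The labels $b,b'$ are nonadjacent, so by the previous paragraph their squares have equal opposite supports. This gives $i\in E_{b'}(z)$. In the same way $i\in E_{a'}(z)$ for some $a'\ne a$ adjacent to $b$. Then $a'$ and $b'$ are adjacent, and $a,b,a',b'$ is a cycle of length four in $H$, a contradiction.

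Consequently the sets $E_a$ are constant on each connected component of the neighbor graph, and the component is a translate of their linear span. We call such a component a *frame*. Its blocks cover a set of exactly $\nu$ coordinates.

**Step 7.** By Step 1, being at distance at most $\nu$ is an equivalence relation on $C$. We call its classes *clusters*. Each frame lies in one cluster. Let

$$\varphi_7:=\sum_{i=0}^{\nu}(2i-\nu)N_i .$$

Take two frames in the same cluster, possibly equal, whose blocks cover the sets $U$ and $U'$. Independent uniform words from the two frames differ with probability $1/2$ in each coordinate of $U\cup U'$. So their mean distance is at least $\nu/2$, and $\varphi_7\ge0$. If it vanishes, all frames of a cluster have the same set $U$, and all words of the cluster agree outside $U$.

**Step 8.** Let

$$\varphi_8:=\sum_{i=0}^{\nu}\Big(\sum_ec_e^2-(\nu-2i)^2\Big)N_i .$$

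Within a cluster, write each word $x$ as a $\pm1$ vector $\hat x$ indexed by $U$, so that $\hat x^T\hat y=\nu-2|x+y|$. For a frame $F$, let $G_F$ be the average of $\hat x\hat x^T$ over $x\in F$.

An entry of $G_F$ is $\pm1$ if its two coordinates lie in the same block of $F$. Otherwise some $E_a$ contains just one of them, and the entry is 0. Hence $\langle G_F,G_F\rangle=\sum_ec_e^2$ in the trace inner product.

The average of $(\hat x^T\hat y)^2$ over $F\times F'$ is $\langle G_F,G_{F'}\rangle$. By the Cauchy–Schwarz inequality $\varphi_8\ge0$, with equality exactly when all frames of a cluster have the same matrix. In that case, fix one frame in the cluster. For coordinates $i,j$ in one of its blocks, $\hat x_i\hat x_j$ is constant on the whole cluster. So the sum of any two words of the cluster is a union of blocks.

### Reading differences from distances

Suppose that $C$ passes the test. After a translation, each cluster is a family of subsets of $E(H)$, with the distance $c(Y+Y')$. For $s\in\mathbb F_2^q$ with $|s|\le5$, put $d(s):=c(Z(s))$. If $c(Y)=d(s)$, then $|Y|\le255$ by W1, and so $Y=Z(s)$ by W2. Thus two words are at distance $d(s)$ exactly when they lie in one cluster and differ by $Z(s)$.

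Split each cluster according to the cosets of the space $\{Z(s):s\in\mathbb F_2^q\}$. Each part is a translate of $Z(P)$ for some $P\subseteq\mathbb F_2^q$. We write $M_s(P)$ for the number of ordered pairs in $P$ with sum $s$.

Conversely, consider a code $C(P)$. By H1 and H2, two of its words at a positive distance of at most $50\Lambda$ differ by $\delta(S)$ with $|S|\le2$. So $\varphi_1$ vanishes, and the neighbors of $x$ are the words $x+\delta(a)$. The conditions for equality in Steps 2 to 6 follow at once. All words are unions of the same blocks, which cover all $\nu$ coordinates, so $\varphi_7$ and $\varphi_8$ vanish too. We have shown the following.

**Theorem 2** *In time polynomial in $q$ one can compute the length $\nu$, the distances $d(s)\le\nu$ for $|s|\le5$, and a test $\varphi_1,\dots,\varphi_8$ involving only $N_0,\dots,N_{2\nu}$, with the following properties.*

*(i) If a code $C$ of any length passes the test, there are sets $P_1,P_2,\ldots\subseteq\mathbb F_2^q$ such that $N_{d(s)}(C)=\sum_jM_s(P_j)$ whenever $|s|\le5$.*

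*(ii) Every code $C(P)$ passes the test, and $N_{d(s)}(C(P))=2^{k-q}M_s(P)$ whenever $|s|\le5$.*

## 4 Periodic Constraint Systems

We now extend the test so that it expresses a constraint satisfaction problem of exponential size.

A *periodic system* consists of an integer $m$ in unary, $\mu\ge5$ variables $v$ with disjoint finite domains $D_v$, and a list of *forbidden triples* $(T,\alpha,\beta)$. Here $T\in\mathbb F_2^m$ has $|T|\le1$, and $\alpha,\beta$ lie in different domains. A *solution* is a family of functions $F_v:\mathbb F_2^m\to D_v$ such that no triple $(T,F_v(X),F_{v'}(X+T))$ is forbidden.

Let $D$ be the union of the domains and $q:=m+|D|$. We write the elements of $\mathbb F_2^q$ as pairs $(X,Q)$ with $X\in\mathbb F_2^m$ and $Q\subseteq D$. A solution $F$ is represented by

$$P(F):=\{\,(X,\{F_v(X)\}):\ X\in\mathbb F_2^m,\ v\text{ a variable}\,\}.$$

Consider the differences $(T,R)$ with $|T|\le1$ and $|R|\le4$. We call such a difference *good* in the following cases, and *bad* otherwise.

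- $R$ is empty.
- $R$ consists of two elements of one domain, and $T\ne0$.
- $R=\{\alpha,\beta\}$ meets two domains, and neither $(T,\alpha,\beta)$ nor $(T,\beta,\alpha)$ is forbidden.

We append two forms to the test of Theorem 2:

$$\varphi_9:=\sum_{s\text{ bad}}N_{d(s)},\qquad\varphi_{10}:=\sum_{|T|\le1}\Big(\mu N_0-\sum_{|R|\in\{0,2\}}N_{d(T,R)}\Big).$$

Clearly $\varphi_9\ge0$. Suppose that $\varphi_1,\dots,\varphi_9$ vanish on $C$, and let $P$ be one of the sets in Theorem 2(i). It has no bad difference. For $p=(X,Q)\in P$ and $|T|\le1$ let

$$\mathcal N_T(p):=\{\,Q':\ (X+T,Q')\in P,\ |Q+Q'|\in\{0,2\}\,\}.$$

Two distinct members of $\mathcal N_T(p)$ differ in at most four elements. So they differ in exactly two, and these come from different domains.

Suppose that $\mathcal N_T(p)$ has at least five members. Adding one member to the others gives at least four pairwise intersecting sets of size two, and such sets have a common element. Hence the members have the form $O+\{\alpha\}$ for a fixed *center* $O$, and the elements $\alpha$ lie in different domains.

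In all cases, then, $|\mathcal N_T(p)|\le\mu$. The value of $\varphi_{10}$ is the sum of $\mu-|\mathcal N_T(p)|$ over all $P$, $p$ and $T$. So it is nonnegative, and we have a test.

Now assume that $C$ is nonempty and that $\varphi_{10}$ vanishes. Some $P$ is nonempty, and every $\mathcal N_T(p)$ has $\mu$ members. Let $p=(X,Q)\in P$, and let $O$ be the center of $\mathcal N_0(p)$. We show that the same center works at $X+T$.

Take $Q'\in\mathcal N_T(p)$ and put $p':=(X+T,Q')$. The $\mu$ members of $\mathcal N_T(p')$ include $Q$ and are pairwise at distance two. So $\mathcal N_T(p')=\mathcal N_0(p)$, and likewise $\mathcal N_T(p)=\mathcal N_0(p')$. It follows that $|Q'+O+\{\alpha\}|\in\{0,2\}$ for $\mu$ different elements $\alpha$. Thus $|Q'+O|$ is 1 or 3. In the second case all these $\alpha$ would lie in $Q'+O$, which is impossible. Hence $\mathcal N_0(p')$ also has the center $O$.

By moving along the edges of the cube, we find for every $X$ and $v$ an element $F_v(X)\in D_v$ with $(X,O+\{F_v(X)\})\in P$. As $P$ has no bad difference, $F$ is a solution.

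Conversely, if $F$ is a solution, then $P(F)$ has no bad difference and all its families $\mathcal N_T(p)$ have $\mu$ members. Together with Theorem 2(ii), this proves the next result.

**Theorem 3** *From a periodic system one can compute in polynomial time a test involving only $N_0,\dots,N_{2\nu}$ such that the following holds. If a nonempty code of any length passes the test, the system has a solution. For every solution $F$, the code $C(P(F))$ passes the test. It has length $\nu$ and size $K:=2^{k-q+m}\mu$.*

## 5 Hiding the Solution

For (DIST) we must write down a complete distance distribution without knowing a solution. In this section we construct hard periodic systems for which the distribution can be computed on average.

We start from *dependency quantified Boolean formulas*. An instance is a Boolean formula $\psi(X,y_1,\dots,y_p)$, where $X\in\{0,1\}^m$, together with sets $I_1,\dots,I_p\subseteq\{1,\dots,m\}$. It is *true* if there are Boolean functions $y_u(X)$, each depending only on the coordinates in $I_u$, that satisfy $\psi$ for all $X$. Deciding whether an instance is true is NEXP-complete [13].

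We first remove the explicit occurrences of $X$. Let $e_1,\dots,e_m$ be the unit vectors. Introduce unknown Boolean functions $x_1,\dots,x_m$, and require for all $X$ that

- $x_i(X+e_j)\ne x_i(X)$ if and only if $i=j$,
- $y_u(X+e_j)=y_u(X)$ for all $j\notin I_u$,
- $\psi(x(X),y(X))$ holds.

The first condition says that $x(X)=X+X_0$ for a constant $X_0$. So these conditions can be satisfied exactly when the instance is true.

Every Boolean relation can be expressed, with auxiliary variables, by clauses stating that exactly one of three entries equals 1, where entries may repeat [15]. We apply this gate by gate to the conditions above, taking the auxiliary variables to be functions of $X$. We then add to each clause a fourth entry $o(X)$, which is forced to be zero by a clause $(o(X),o(X),o(X),o'(X))$.

After renaming, we have unknown functions $y_u$ and polynomially many clauses. Each clause lists four entries $y_u(X+T)$ with $|T|\le1$, and requires for all $X$ that they form a unit vector in $\mathbb F_2^4$.

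Next we split each function into three *shares*, $y_u=y_{u,0}+y_{u,1}+y_{u,2}$, indexed by $j\in\mathbb Z_3$. For a clause at a point $X$, let $t^0_j\in\mathbb F_2^4$ consist of the $j$th shares of its entries. Call a triple of vectors *valid* if its sum is a unit vector. The clause holds exactly when $t^0$ is valid.

For $\rho=1,2$ take a cyclic shift $\sigma^\rho$ of the four positions and vectors $h^\rho_0,h^\rho_1,h^\rho_2\in\mathbb F_2^4$, separately for each clause and each $X$. Put

$$t^\rho_j:=\sigma^\rho t^{\rho-1}_j+h^\rho_j+h^\rho_{j+1}.\tag{4}$$

Then $t^\rho$ is valid if and only if $t^{\rho-1}$ is. Moreover, if $t^{\rho-1}$ is any fixed valid triple and $\sigma^\rho,h^\rho$ are uniformly random, then $t^\rho$ is a uniformly random valid triple.

Our periodic system has three kinds of variables.

**V1.** For each $u$ and $j$, a variable holding the share $y_{u,j}$.

**V2.** For each clause and each $\rho$ and $j$, a variable holding $(t^{\rho-1}_j,\sigma^\rho,h^\rho_j,h^\rho_{j+1})$. It determines $t^\rho_j$ through (4).

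**V3.** For each clause, a variable holding $t^2$. Its domain contains only the valid triples.

We forbid any two variables to disagree on a quantity that both of them hold or determine. These conditions involve offsets $T$ with $|T|\le1$. By (4), the system has a solution exactly when the instance is true.

Suppose that it is true, and fix functions $y_u$ satisfying the clauses. Choose all values $y_{u,0}(X)$, $y_{u,1}(X)$, $\sigma^\rho$ and $h^\rho_j$ independently and uniformly. Every outcome defines a solution $F$. We determine the joint law of $F_v(X)$ and $F_{v'}(X+T)$ for an arbitrary $T\in\mathbb F_2^m$.

First suppose that neither variable is of kind V3. Each of the two values is then a fixed function of some $\sigma^\rho$, some $h^\rho_j$, and shares with a single index $j$. The shares with any two indices are independent uniform bits, whatever the $y_u$ are. So the law does not depend on the $y_u$.

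Now suppose that $v$ is of kind V3. If the second value does not involve $\sigma^2$ and $h^2$ of this clause at $X$, then $F_v(X)$ is a uniform valid triple independent of it. The law of the second value is known from the first case, or it is also uniform on the valid triples. Otherwise both values are functions of $t^1,\sigma^2,h^2$ of this clause at $X$. Here $t^1$ is a uniform valid triple, independent of $\sigma^2$ and $h^2$.

In every case the law depends only on $v$, $v'$ and $T$, and it can be found by enumerating a bounded number of possibilities. A value at $X$ involves only random choices made within distance one of $X$. Hence the two values are independent for $|T|\ge3$, and the law is the same for all such $T$.

Each value depends on at most $8+2(2+12)=36$ random bits. So the joint laws are unchanged if the bits are only 72-wise independent. Index the bits by distinct elements of a field $\mathbb F_{2^\ell}$, where $\ell$ is polynomially bounded. Generate them by evaluating a random polynomial of degree less than 72 and applying a fixed nonzero linear map to $\mathbb F_2$. This gives solutions $F^\xi$ indexed by $\xi\in\{0,1\}^\lambda$, where $\lambda:=72\ell$.

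Put $C_\xi:=C(P(F^\xi))$, and consider the numbers

$$\bar M_{(T,R)}:=\sum_\xi M_{(T,R)}(P(F^\xi))=2^{\lambda+m}\sum_{v,v'}\Pr\big[\{F_v(X)\}+\{F_{v'}(X+T)\}=R\big].$$

Each of them can be computed in polynomial time without knowing the $y_u$. They vanish for $|R|>2$, and they do not depend on $T$ once $|T|\ge3$.

It remains to pass from differences to distances. For $1\le j\le q$ and $b\in\{0,1\}$ let

$$g_{j,b}(\theta):=\sum_Y\theta^{\,c(Y+bZ_j)},$$

where $Y$ runs over the cuts of $\Gamma_j$. Since $\Gamma$ is fixed, this sum has a bounded number of terms. With $\bar N_i:=\sum_\xi N_i(C_\xi)$, the definition of $C(P)$ gives

$$\sum_i\bar N_i\theta^i=2^{k-q}\sum_{s\in\mathbb F_2^q}\bar M_s\prod_{j=1}^qg_{j,s_j}(\theta).\tag{5}$$

Write $s=(T,R)$ and fix $R$ with $|R|\le2$. If $\bar M_{(T,R)}$ had its value for $|T|\ge3$ at every $T$, the sum over $T$ would factor through $\prod_{j\le m}(g_{j,0}+g_{j,1})$. We compute this product and then correct the $O(m^2)$ terms with $|T|\le2$. So (5) can be evaluated in polynomial time, and we obtain the following.

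**Theorem 4** *From a dependency quantified Boolean formula one can compute in polynomial time a periodic system, an integer $\lambda$ in unary, and numbers $\bar N_0,\dots,\bar N_\nu$ with the following properties. The system has a solution if and only if the formula is true. If it is true, there are codes $C_\xi$, for $\xi\in\{0,1\}^\lambda$, of length $\nu$ and size $K$, which pass the test of Theorem 3 and satisfy $\sum_\xi N_i(C_\xi)=\bar N_i$ for all $i$.*

## 6 Distance Distributions and the Maximum Cut Problem

We can now carry out the three reductions. Take a dependency quantified Boolean formula, the periodic system of Theorem 4 and the test of Theorem 3. Let $\Phi=\sum_if_iN_i$ be the form of Lemma 1 for the length $\nu$.

For (INEQ) we use the form $2^\nu\Phi-N_0$. It is negative exactly on the nonempty codes of length $\nu$ that pass the test. Such a code exists if and only if the formula is true.

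For (CUT) put $W:=\max_i|f_i|$ and $w_i:=f_i+W\ge0$. If $|C|=K$, then $\sum_{i\ge1}N_i(C)=K^2-K$. By (1), the cut defined by $C$ has weight $t-\Phi(C)$, where

$$t:=K\sum_{i\ge1}w_i\binom\nu i+f_0K-W(K^2-K).$$

So the weight $t$ is reached exactly by the codes of size $K$ that pass the test. Again, one exists if and only if the formula is true.

For (DIST) we merge the codes $C_\xi$ into a single code whose distribution depends only on the $\bar N_i$. Let $\eta$ range over all families of $2\lambda$ words $\eta_{j,b}\in\{0,1\}^\nu$, where $1\le j\le\lambda$ and $b\in\{0,1\}$. Put $\eta(\xi):=\sum_j\eta_{j,\xi_j}$, and define

$$C^*:=\{\,(\xi,\ \eta,\ x+\eta(\xi)):\ \xi,\eta\text{ arbitrary},\ x\in C_\xi\,\},$$

where every bit of $\xi$ and $\eta$ is repeated $2\nu+1$ times. The length of $C^*$ is polynomially bounded. We compute $\sum_iN_i(C^*)\theta^i$, writing $\omega:=\theta^{2\nu+1}$.

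Consider first the pairs of words with $\xi\ne\xi'$. Fix $\xi,\xi',x,x'$ and $\eta+\eta'$, and let $\eta$ vary. If $\xi_j\ne\xi'_j$, the word $\eta_{j,\xi_j}$ occurs exactly once in $\eta(\xi)+\eta'(\xi')$. This sum is therefore uniformly distributed, and these pairs contribute

$$2^{\lambda+2\lambda\nu}K^2\,\big((1+\omega)^\lambda-1\big)\,(1+\omega)^{2\lambda\nu}\Big(\frac{1+\theta}2\Big)^{\nu}.\tag{6}$$

Now consider the pairs with $\xi=\xi'$. Half of the bits of $\eta+\eta'$ have no effect on the last $\nu$ coordinates. The other half form $\nu$ groups of $\lambda$ bits, and the parity of each group is added to one coordinate of $x+x'$. Let $\pi_0$ and $\pi_1$ be the sums of the terms of even and odd degree in $\omega$ in $(1+\omega)^\lambda$. These pairs contribute

$$2^{2\lambda\nu}(1+\omega)^{\lambda\nu}\sum_{i=0}^\nu\bar N_i\,(\pi_0+\pi_1\theta)^{\nu-i}(\pi_1+\pi_0\theta)^i.\tag{7}$$

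The reduction computes the coefficients $N_i^*$ of the sum of (6) and (7), which takes polynomial time. It checks that they are integers, that $N_0^*>0$, and that all forms of the test vanish on them. If so, it outputs the $N_i^*$. Otherwise it outputs the list $(0,1)$, which is not a distance distribution.

If the formula is true, the $N_i^*$ are the distance distribution of $C^*$. The check succeeds, because $N_i^*=2^{2\lambda\nu}\bar N_i$ for $i\le\nu$ and $N_i^*=0$ for $\nu<i\le2\nu$, and every $C_\xi$ passes the test. Conversely, any code whose distribution is the output is nonempty and passes the test. Theorem 3 applies to codes of every length, so the formula is true. This completes the proof of our main result.

**Theorem 5** *In the binary Hamming scheme, with numbers written in binary, the problems (DIST), (INEQ) and (CUT) are NEXP-complete under polynomial time many-one reductions.*

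The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ [17]. If NEXP were contained in coNP, both classes would equal EXP. They would then be closed under complement and so equal NP, which is impossible. We get the following consequence.

**Corollary 6** *None of (DIST), (INEQ) and (CUT) belongs to NP or to coNP. Unless $\mathrm{EXP}=\mathrm{NEXP}$, none of them can be solved in deterministic time $2^{p(L)}$, where $L$ is the input size and $p$ is a polynomial.*

Thus, for any collection of necessary conditions whose violation can be certified in polynomial time, infinitely many lists satisfy all the conditions and are not distance distributions. This covers Delsarte's inequalities and every polynomial time refinement of them. Likewise, no sound proof system gives proofs of polynomial length for all linear inequalities valid for binary codes. For cuts, the linear program of [9] is exact in the Hamming scheme. Once the cardinality of one side is part of the input, no bound computable in polynomial time is exact.

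Finally, we note the limits of the argument. The weights in (CUT) and (INEQ) have polynomially many bits, and the codes need not be linear. We obtain nothing about the special problem of finding the largest code with a given minimum distance. Step 1 uses the fact that three binary words cannot be pairwise at odd distance, so the proof does not carry over as it stands to the Johnson scheme or to larger alphabets.
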